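# Belief Propagation: Best Partition Function, Opposite Marginals – How Large Can the Difference Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an attractive model, the global minimum of the Bethe free energy is the belief propagation fixed point with the most accurate partition function. We show that its marginals can be essentially as wrong as possible. Our examples are patch potential models on the square grid with coupling $J$ and local fields $\pm\theta$. They exist whenever $0<\theta\le 2J-\kappa_0$, where $\kappa_0$ is an absolute constant. Given any two binary images, we enlarge each pixel to a block whose size depends only on $(\theta,J)$. We then choose the signs of the fields so that the exact marginals show the first image and every global Bethe minimum shows the second, up to an average error $O(e^{-4(2J-\theta)})$. On the torus, the global minimum can have almost maximal error while another stable fixed point is accurate. We also prove a lower bound for fixed point selection. On suitable $n\times n$ tori, no rule can tell an accurate fixed point from its opposite using the exact partition function, all Bethe partition functions, and the unordered local views of both fixed points up to a radius proportional to $n$.

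## 1 INTRODUCTION

Belief propagation (BP) may have several fixed points on a graph with loops, and one must then decide which to trust. For attractive models the Bethe partition function is a lower bound on the exact one (Ruozzi, 2012), so the global minimum of the Bethe free energy gives the best partition function. At zero temperature this minimum also recovers the exact ground state (Chertkov, 2008). It is therefore the natural candidate for the marginals.

Knoll and Pernkopf (2019) introduced patch potential models to test this choice. On a $10\times10$ grid with two patches, they observed that a local minimum can have better marginals than the global one. Their explanation rests on a postulated decomposition of the exact marginals into fixed points. They also asked whether one can select the best among several available fixed points.

A related effect is known for grids without local fields, where the exact marginals equal $1/2$ and the Bethe minimum is biased (see Koehler, 2019). Midha et al. (2026) point out that an unstable fixed point is the better choice between the Bethe and the exact critical temperature. In these zero-field examples each marginal is off by less than $1/2$. Pitkow et al. (2011) and Heinemann and Globerson (2011) describe marginals that the Bethe approximation cannot reproduce for any parameters. None of these results determines how wrong the global minimum can be when an accurate stable fixed point exists, or what it takes to recognize that fixed point.

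In this work we address both questions on the square grid, in a parameter region that extends to arbitrarily low temperature. We assume no decomposition into fixed points. We prove that:

(i) a global minimum can be wrong by almost $1$ at *every* node, while another stable fixed point is accurate at every node;

(ii) the exact marginals and those of all global minima can be set *independently* to almost $0$ or almost $1$, on average over blocks of constant size;

(iii) a selection rule based on unordered local views needs a radius proportional to the side length of the torus, even if it knows the exact partition function.

All three results come from one construction, a line defect in the local fields that we call a *fault*. A fault changes neither the optimal Bethe value nor the optimal messages between nodes with given fields. In the exact model, however, it acts as a small additional field of known sign.

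Sec. 2 fixes notation and Sec. 3 introduces faults. Sec. 4 finds the global Bethe minima. Sec. 5 analyzes the exact distribution and states the main results, and Sec. 6 concludes. The proofs are in the appendix.

## 2 BACKGROUND

### 2.1 PATCH POTENTIAL MODELS

The graph is a rectangular grid or the $n\times n$ torus, and it has $N$ nodes. A *pattern* $\omega$ assigns a sign $\omega_i=\pm1$ to every node. For a node set $S$, let $\omega(S)=\sum_{i\in S}\omega_i$ and let $\partial S$ be the set of edges leaving $S$. For $x\in\{\pm1\}^N$, let $\partial x$ be the set of edges whose endpoints disagree. Given $J,\theta>0$, the model is

$$P(x)=\frac{w(x)}{\mathcal Z},\qquad w(x)=\exp\Big(-2J|\partial x|+\theta\sum_i\omega_ix_i\Big).\tag{1}$$

This is the Ising model with couplings $J$ and fields $\theta\omega_i$, with a constant factor removed. Its patches are the connected sets of equal sign.

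We write $p_i=P(X_i=+1)$. As in Knoll and Pernkopf (2019), the error of an estimate $q\in[0,1]^N$ is

$$E_P(q)=\frac2N\sum_i(p_i-q_i)^2 .$$

It never exceeds $2$, and the constant guess $q_i=1/2$ has error at most $1/2$.

### 2.2 BELIEF PROPAGATION

We represent the message from $i$ to $j$ by its half log-ratio $u_{ij}$. The update and the pseudomarginals are

$$u_{ij}\leftarrow f\Big(\theta\omega_i+\sum_{k\sim i,\,k\ne j}u_{ki}\Big),\qquad 2q_i-1=\tanh\Big(\theta\omega_i+\sum_{k\sim i}u_{ki}\Big),\tag{2}$$

where $f(h)=\frac12\ln\frac{\cosh(h+J)}{\cosh(h-J)}$. The function $f$ is odd and increasing. For $h>0$ it satisfies

$$\min(h,J)-\tfrac12<f(h)<\min(h,J),\qquad f'(h)\le e^{-2(h-J)}.\tag{3}$$

A fixed point is *stable* if the iteration converges to it from all nearby messages.

At a fixed point, the pairwise pseudomarginal on an edge is a two-spin Ising distribution with coupling $J$. Its two means determine its two fields, so $u_{ij}$ is a function of $(q_i,q_j)$. We may therefore name a fixed point by its vector $q$.

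### 2.3 BETHE APPROXIMATION

After minimizing over the pairwise pseudomarginals, the Bethe free energy is

$$\mathcal F_B(q)=\sum_{(i,j)}g(q_i,q_j)-\sum_i\big[H(q_i)+\theta\omega_i(2q_i-1)\big].\tag{4}$$

Here $H$ is the binary entropy. The value $g(q,q')$ is the minimum of $2J\Pr(X\ne X')+I(X;X')$ over all pairs of spins with marginals $q,q'$, where $I$ is the mutual information. Thus $g$ is continuous and $0\le g\le2J$. The Bethe partition function of a fixed point is $e^{-\mathcal F_B(q)}$. Every global minimum of (4) is interior and is a BP fixed point (Yedidia et al., 2005).

The function $g$ is strictly submodular (Korč et al., 2012; Weller and Jebara, 2013):

$$g(a,b)+g(a',b')<g(a,b')+g(a',b)\qquad\text{if }a>a',\ b>b'.\tag{5}$$

Indeed, the mixed derivative of $g$ is the off-diagonal entry of the inverse covariance matrix of two positively correlated spins, so it is negative. Repeated exchanges give the *rearrangement inequality*: $\sum_k g(a_k,b_k)$ does not increase if both lists are sorted in the same order. It strictly decreases if $a_k>a_l$ and $b_k<b_l$ for some $k,l$.

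## 3 MODEL SPECIFICATIONS

Put $\kappa=2J-\theta$ and $\eta=e^{-\kappa}$. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 1 (Region).** *Let $\mathcal R=\{(\theta,J):\theta>0,\ 2J-\theta\ge\kappa_0\}$, where $\kappa_0$ is a sufficiently large absolute constant.*

The constants $C$ do not depend on $\kappa_0$, so the error terms $C\eta^4$ below are small throughout $\mathcal R$.

### 3.1 BALANCED PATTERNS

**Definition 2.** *A pattern on the torus is* balanced *if every node has two positive and two negative neighbors.*

Take a balanced pattern and sum $\omega_i$ over all adjacent pairs $(i,j)$ with $i\in S$ and $\omega_j\neq\omega_i$. The sum is $2\omega(S)$, and pairs inside $S$ cancel. Hence

$$|\omega(S)|\le|\partial S|/2.\tag{6}$$

In particular $\sum_i\omega_i=0$, and in $\mathcal R$ we have

$$-4J|\partial x|\le\ln w(x)\le-\kappa|\partial x|.\tag{7}$$

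Balanced patterns are perfect colorings of the grid. It is known that such colorings can be modified by shifting alternating diagonals (Puzynina, 2004; see also Krotov, 2023). The next definition uses this freedom.

### 3.2 FAULTS

Let $4\mid n$. We label the node with Cartesian coordinates $(z_1,z_2)$ by $(k,j)=(z_1+z_2,z_1)\bmod n$, and call $k$ its *diagonal*. The edges join $(k,j)$ to $(k+1,j)$ and to $(k+1,j+1)$.

**Definition 3.** *Given a sign $s_k$ for every even $k$, let*

$$\omega(k,j)=\begin{cases}(-1)^{(k-1)/2}&k\text{ odd},\\ s_k(-1)^j&k\text{ even}.\end{cases}\tag{8}$$

*An odd diagonal $k$ is a* fault *if $s_{k-1}\ne s_{k+1}$. It is* positive *if $k\equiv1$ and* negative *if $k\equiv3\pmod4$. We put $\chi_i=\omega_i$ on the faults and $\chi_i=0$ elsewhere. For an integer $\ell\ge9$, the pattern is* $\ell$-sparse *if $n\ge8\ell$ and any two faults are more than $2\ell$ diagonals apart.*

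All patterns (8) are balanced. Any even number of odd diagonals can be chosen as the faults. A positive fault turns a staircase-shaped patch into a chain of $2\times2$ patches (Fig. 1).

```
+ + + - + + - -
+ - - - + + - +
+ - + + - - - +
- - + + - + + +
+ + - - - + - -
+ + - + + + - +
```

*Figure 1: A positive fault runs through the three $2\times2$ blocks of plus signs.*

The translation $j\mapsto j+1$ replaces $s$ by $-s$. The translation $(k,j)\mapsto(k+2,j+1)$ moves the faults by two diagonals and reverses all signs. For $\ell$-sparse patterns this gives the following.

**Window property.** *Let $m\le\ell$. The multiset of sign patterns in the radius-$m$ balls centered on diagonal $k$ depends only on $k\bmod4$ and on the offset of $k$ from the fault within distance $m$, if there is one. Replacing $k\bmod 4$ by $k+2$ while keeping the offset reverses all signs.*

**Example 1.** *Let $8\mid n$, and let the faults be the two positive diagonals $k=1$ and $k=1+n/2$.*

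## 4 FIXED POINT BEHAVIOR

### 4.1 SOLUTION SPACE

Two biased fixed points exist for every pattern.

**Lemma 1 (Stability).** *Let $(\theta,J)\in\mathcal R$. For any pattern on the torus, BP has exactly one fixed point $q^+$ with all messages in $[J-\frac12,J]$, and exactly one fixed point $q^-$ with all messages in $[-J,-J+\frac12]$. Both are stable. For all $i$ they satisfy $1-q_i^+\le(e\eta)^4$ and $q_i^-\le(e\eta)^4$.*

There may be many other fixed points. For balanced patterns, none of them is optimal.

**Theorem 2 (Global Minima).** *Let $(\theta,J)\in\mathcal R$ and let $\omega$ be balanced. The global minima of $\mathcal F_B$ are exactly $q^+$ and $q^-$. For each of them, $u_{ij}$ depends only on $(\omega_i,\omega_j,\theta,J)$ and $q_i$ depends only on $(\omega_i,\theta,J)$. The value $\mathcal F_B(q^\pm)/N$ depends only on $(\theta,J)$.*

The Bethe optimum is thus unaffected by the number, the signs and the positions of the faults.

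### 4.2 BREAKING THE TIE

An arbitrarily sparse periodic change of the fields decides between the two minima.

**Lemma 3 (Tilt).** *Let $(\theta,J)\in\mathcal R$. Take a balanced pattern on the $M_0\times M_0$ torus and change one negative sign to positive. Then every global minimum has $q_i\ge1-(e\eta)^4$ for all $i$. Moreover, there is $\rho>0$ such that the periodic extension of this pattern to any torus whose side is a multiple of $M_0$ satisfies, for all $q$,*

$$\mathcal F_B(q)-\min\mathcal F_B\ \ge\ \rho\,\big|\{i:q_i\le1-2(e\eta)^4\}\big|.\tag{9}$$

*If a positive sign is changed instead, the same holds with $1-q_i$ in place of $q_i$.*

## 5 THEORETICAL ANALYSIS

We now show that the exact distribution does respond to faults, and then compare it with Sec. 4.

### 5.1 EFFECTIVE FIELD

A $2\times2$ block of positive fields is cheap to flip when the surrounding spins are negative. Such blocks therefore add weight to the *negative* phase. BP misses this contribution because the block is a loop.

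The selection of a phase by its low-energy excitations is a classical mechanism (Bricmont and Slawny, 1989). We make it precise with the contour method of Pirogov and Sinai (1975), in the form developed by Zahradník (1984) and Borgs and Imbrie (1989). For phase coexistence under symmetric periodic fields, see Nardi et al. (1999) and González-Navarrete et al. (2016).

Split every plaquette into two triangles by an auxiliary edge, always in the same direction. A *contour* $\gamma$ is a simple cycle in the dual of this triangulation. Its length $|\gamma|$ is the number of grid edges that it crosses. The domain walls of a configuration $x$ are disjoint contours of total length $|\partial x|$.

A contractible contour bounds a disc, whose set of nodes we denote by $\operatorname{int}\gamma$. A contour is *small* if it is contractible and $|\operatorname{int}\gamma|\le\ell^2$, and *large* otherwise. A configuration is *coarse* if all its contours are large. Let $Y$ be the coarse configuration obtained from $X\sim P$ by erasing all small contours, that is, by flipping the interior of each.

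**Theorem 4 (Effective Field).** *Let $(\theta,J)\in\mathcal R$ and let $\omega$ be $\ell$-sparse. There is a number $\Delta$ with*

$$1\ \ge\ \Delta\ \ge\ \Delta_0:=\tfrac12e^{-16J}\sinh(4\theta)\,(\cosh4\theta-1)>0\tag{10}$$

*and a normalizing constant $c$ such that every coarse $y$ satisfies*

$$\Big|\ln P(Y=y)-c-\ln w(y)+\Delta\sum_i\chi_iy_i\Big|\le|\partial y|+Ne^{-\ell}.\tag{11}$$

*Moreover, for every node $i$ and every $0\le t\le\ell^{-2}$,*

$$P(X_i\ne Y_i\mid Y)\le C\eta^4,\qquad \mathbb E\big[e^{t|\{j:X_j\ne Y_j\}|}\mid Y\big]\le e^{Ct\eta^4N}.\tag{12}$$

Each node of a fault thus feels an extra field $-\Delta\chi_i$. This field is tiny, but it is bounded below independently of $n$ and $\ell$. Write $N_+(x)$ for the number of positive entries of $x$.

**Corollary 4.1.** *In the setting of Thm. 4, let the positive faults be the diagonals $k\equiv1\pmod L$, where $4\mid L$, $L\mid n$ and $n\ge2L$. Suppose that all negative faults, if any, lie in $1<k<L+1$. Then for $0\le t\le\Delta_0/L$,*

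$$\ln\mathbb E\,e^{tN_+(Y)}\le21Jn+3Ne^{-\ell}.\tag{13}$$

### 5.2 MARGINAL ACCURACY

Two faults already determine the marginals of the whole torus.

**Theorem 5 (Example 1).** *Let $(\theta,J)\in\mathcal R$, and let $n$ be sufficiently large in terms of $(\theta,J)$. In Example 1, both $q^+$ and $q^-$ are stable global minima, and every node satisfies*

$$|q_i^--p_i|\le C\eta^4,\qquad|q_i^+-p_i|\ge1-C\eta^4 .$$

*After any one negative field is made positive, every global minimum has $q_i\ge1-C\eta^4$ at every node, whereas $p_i\le Ce^{-8(J-\theta)}$ at every node.*

The last bound is informative when $J-\theta$ is large. The next result covers all global minima throughout $\mathcal R$, with averages in place of bounds at single nodes.

### 5.3 INDEPENDENCE OF EXACT AND BETHE MARGINALS

**Theorem 6 (Independence).** *For every $(\theta,J)\in\mathcal R$ there are an integer $M$ and four $M\times M$ sign patterns $T_{ab}$, $a,b\in\{0,1\}$, with the following property. Suppose that a model (1) on a grid or torus carries $T_{ab}$ on a block $B$ and has arbitrary signs elsewhere. Then every global minimum $q^*$ of its Bethe free energy satisfies*

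$$\frac1{M^2}\sum_{i\in B}|p_i-a|\le C\eta^4,\qquad\frac1{M^2}\sum_{i\in B}|q_i^*-b|\le C\eta^4 .$$

Given two binary images $a(\cdot)$ and $b(\cdot)$ of the same size, place the tile $T_{a(z)b(z)}$ on each pixel $z$. The exact marginals then show the first image, and the Bethe optimum shows the second. The tile size does not depend on the images.

**Corollary 6.1 (Largest Error).** *Let $(\theta,J)\in\mathcal R$. There is $\rho>0$ such that, on every torus tiled by $T_{01}$, each global minimum $q^*$ and the stable fixed point $q^-$ satisfy*

$$E_P(q^*)\ge2-C\eta^4,\qquad E_P(q^-)\le C\eta^4,\qquad\mathcal F_B(q^-)\ge\mathcal F_B(q^*)+\rho N .$$

The trivial bound $E_P\le2$ is therefore the best uniform guarantee for the global minimum, even when an accurate stable fixed point exists. If fixed points are weighted by their Bethe partition functions, as in Eq. (15) of Knoll and Pernkopf (2019), then $q^-$ receives weight at most $e^{-\rho N}$.

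The tiles work in any surroundings, so the effect also occurs for random fields.

**Corollary 6.2 (Random Fields).** *Let $(\theta,J)\in\mathcal R$, and draw the signs on the $n\times n$ grid independently and uniformly. There is $\delta=\delta(\theta,J)>0$ such that, with probability tending to one, every global minimum has $|q_i^*-p_i|\ge1-C\eta^4$ on at least $\delta N$ nodes.*

### 5.4 SELECTING A FIXED POINT

One may hope to select the right fixed point by adding loop corrections to its free energy (Chertkov and Chernyak, 2006; Midha et al., 2026). We show that corrections of limited range cannot do this in general.

The *$r$-view* of a node lists the fields, together with the messages and pseudomarginals of $q^+$ and $q^-$, in the ball of radius $r$ around the node. Coordinates are taken relative to that node. The *$r$-profile* of a model is the multiset of its $N$ views. It determines every score obtained by summing a fixed function of the view over all nodes. This includes $\mathcal F_B$ with all connected loop or cluster corrections of diameter at most $r$.

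**Theorem 7 (Selection).** *For every $(\theta,J)\in\mathcal R$ there is an integer $A$ with the following property. For all sufficiently large $r$, there is a balanced pattern $\omega$ on the torus of side $n=Ar$ such that:*

*(1.) The models with patterns $\omega$ and $-\omega$ have the same $r$-profile, the same exact partition function, and the same multiset of Bethe partition functions over all fixed points.*

*(2.) For $\omega$ we have $E_P(q^-)\le C\eta^4$ and $E_P(q^+)\ge2-C\eta^4$. For $-\omega$ the roles of $q^+$ and $q^-$ are reversed.*

*Hence any rule that chooses between $q^+$ and $q^-$ from $(\theta,J)$ and the data in (1.) has error at least $2-C\eta^4$ on one of the two models. A randomized rule has expected error at least $1-C\eta^4$ on one of them.*

The order of the radius is optimal, because a view of radius $n$ reveals the whole model. The theorem places no limit on the computation that the rule performs. It does not apply to methods that know how the views are arranged on the torus.

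### 5.5 SCOPE OF THE RESULTS

Some restriction on $\theta/J$ is necessary. If $\theta>4J$, each field outweighs its four couplings. Then $p_i$ and every BP pseudomarginal lie on the side of $1/2$ given by $\omega_i$, and no tile can behave like $T_{01}$. We leave the range between $2J-\kappa_0$ and $4J$ open.

Our models satisfy the definition of patch potential models. Knoll and Pernkopf (2019) further restrict their analysis to patches so large that every exact marginal follows its local field. We do not, and a reversal at every node is impossible under that restriction. Indeed, $\mathcal F_B(q^*)\le\mathcal F_B(1-q^*)$ gives $\sum_i\omega_i(2q_i^*-1)\ge0$.

The constants $M$ and $A$ from our proofs are very large, and $\delta$ is very small. We make no claim about the typical error on small grids.

## 6 CONCLUSION

We constructed line defects that shift the balance between the two phases of an attractive grid model without affecting its Bethe optimum. For $0<\theta\le2J-\kappa_0$, they allow the exact and the Bethe-optimal marginals to be prescribed independently, block by block. The fixed point with the best partition function can therefore have almost the largest possible marginal error. Moreover, local statistics of sublinear range cannot in general identify the accurate alternative.

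## APPENDIX

### A.1 PROOF OF LEMMA 1

If all messages lie in $[J-\frac12,J]$, every argument of $f$ in (2) is at least $3J-\frac32-\theta=J+\kappa-\frac32$. By (3), the update maps this box into its interior. Its Lipschitz constant in the maximum norm is at most $3e^3\eta^2<1$. So the box contains a unique fixed point, which is interior and attracts the whole box.

The total field at a node is $h\ge4J-2-\theta\ge2\kappa-2$. Hence $1-q_i^+\le e^{-2h}\le(e\eta)^4$. The argument for $q^-$ is symmetric. ∎

### A.2 PROOF OF THEOREM 2

For a balanced pattern, (2) preserves the messages that depend only on $(\omega_i,\omega_j)$. For such messages the fixed point equations are

$$\begin{aligned}u_{++}&=f(\theta+2u_{-+}+u_{++}),&u_{+-}&=f(\theta+2u_{++}+u_{-+}),\\u_{--}&=f(-\theta+2u_{+-}+u_{--}),&u_{-+}&=f(-\theta+2u_{--}+u_{+-}).\end{aligned}\tag{14}$$

By the contraction in Lemma 1, $q^+$ and $q^-$ have this form, with values that do not depend on the pattern or on $n$.

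If $q$ equals $\alpha$ on the positive nodes and $\beta$ on the negative nodes, then $\mathcal F_B(q)=\frac N2\Phi(\alpha,\beta)$, where

$$\Phi(\alpha,\beta)=g(\alpha,\alpha)+g(\beta,\beta)+2g(\alpha,\beta)-H(\alpha)-H(\beta)-2\theta(\alpha-\beta).$$

Note that $\Phi(1-\beta,1-\alpha)=\Phi(\alpha,\beta)$. This symmetry exchanges $q^+$ and $q^-$.

*Reduction to two variables.* We sort values within each class, as Ruozzi (2012) does for graph covers. The positive nodes induce disjoint cycles, and orienting these cycles gives a bijection of the positive nodes. The same holds for the negative nodes. The remaining edges form a 2-regular bipartite graph, which splits into two perfect matchings. The edges are thus partitioned into four bijections.

For any $q$, let $\alpha_k$ and $\beta_k$ be its $k$-th largest values on the positive and the negative nodes. Rearranging along each bijection gives

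$$\mathcal F_B(q)\ge\sum_{k=1}^{N/2}\Phi(\alpha_k,\beta_k).\tag{15}$$

Hence $\min\mathcal F_B=\frac N2\min\Phi$. Every minimizer of $\Phi$ therefore gives a BP fixed point, and by Sec. 2.2 its messages solve (14).

*The minimizers of $\Phi$.* Suppose that two spins with marginals $q,q'$ disagree with probability $d$. Then $d\ge|q-q'|$, and their joint entropy is at most $H(d)+\min(H(q),H(q'))$. Also $\kappa d-H(d)\ge-\ln(1+\eta)\ge-\eta$. Therefore

$$g(q,q')\ge\tfrac12\big(H(q)+H(q')\big)+\theta|q-q'|-\eta,$$

and so $\Phi(\alpha,\beta)\ge H(\alpha)+H(\beta)-4\eta$.

Since $\Phi(1,1)=0$, a minimizer has $H(\alpha)\le4\eta$. It also has $\alpha\ge\beta$, since otherwise exchanging $\alpha$ and $\beta$ lowers $\Phi$. Thus $\alpha\ge0.99$ or $\beta\le0.01$. By symmetry we may assume the former, which gives

$$h:=\theta+2u_{-+}+2u_{++}\ge2 .$$

By (3), a solution of $u=f(v+u)$ has the sign of $v$, and it satisfies $u\ge J-\frac12$ if $v\ge1$. We apply this and (3) to the equations (14) in turn.

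1. Since $h>0$, the first equation gives $u_{++}>0$.
2. The argument of $u_{+-}$ equals $\frac\theta2+\frac h2+u_{++}\ge\frac\theta2+1$. As $J\ge\frac\theta2+1$, we get $u_{+-}\ge\frac\theta2+\frac12$.
3. Hence $-\theta+2u_{+-}\ge1$, and so $u_{--}\ge J-\frac12$.
4. The argument of $u_{-+}$ is at least $2J-\frac\theta2-\frac12\ge J$, and so $u_{-+}\ge J-\frac12$.
5. The first two equations now give $u_{++}\ge J-\frac12$ and $u_{+-}\ge J-\frac12$.

By Lemma 1 this fixed point is $q^+$. So $\Phi$ has exactly two minimizers, those of $q^+$ and $q^-$.

*Uniqueness.* Let $q$ be a global minimum. Then (15) is an equality and each $(\alpha_k,\beta_k)$ minimizes $\Phi$. So every node is either *high* ($q_i=q_i^+$) or *low* ($q_i=q_i^-$), and the two sign classes contain equally many high nodes.

If both kinds occur, some edge joins a high node to a low node. By counting, the bijection containing that edge maps some high node to a low one and some low node to a high one. Then (15) is strict, which is a contradiction. ∎

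### A.3 PROOF OF LEMMA 3

Let $F$ and $q^+$ belong to the balanced pattern, and let $v$ be the changed node. The new free energy is $F'(q)=F(q)-4\theta q_v+2\theta$. We use the lattice argument of Topkis (1978). If $q$ minimizes $F'$, then (5) gives

$$F(q\wedge q^+)+F'(q\vee q^+)\le F(q^+)+F'(q)-4\theta\max(q_v^+-q_v,0).$$

The two terms on the left are at least $F(q^+)$ and $F'(q)$, respectively. Hence $q_v\ge q_v^+$, and $q\wedge q^+$ minimizes $F$. This vector agrees with $q^+$ at $v$, so it equals $q^+$ by Thm. 2. Thus $q\ge q^+$, which proves the first claim.

By compactness there is $\rho'>0$ such that $F'(q)\ge\min F'+\rho'$ whenever some $q_i\le1-2(e\eta)^4$.

Now consider the torus of side $hM_0$. Each node of the small torus has $h^2$ copies, and each edge becomes a perfect matching between copies. Let $q^{(k)}$ assign to each node of the small torus the $k$-th largest value of $q$ on its copies. Rearrangement gives

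$$\mathcal F_B(q)\ge\sum_{k=1}^{h^2}F'(q^{(k)}),$$

with equality for periodic $q$. So $\min\mathcal F_B=h^2\min F'$. Each $q^{(k)}$ has $M_0^2$ entries, and (9) follows with $\rho=\rho'/M_0^2$. The other sign is symmetric. ∎

### A.4 PROOF OF THEOREM 4

Let $V(\gamma)$ be the set of endpoints of the grid edges crossed by $\gamma$. We use the following elementary facts.

- A contour crosses a grid edge in every triangle that it visits. So at most $C^m$ contours of length $m$ have a given node in $V(\gamma)$.
- The two grid edges of a triangle share a node. So contours that meet have intersecting sets $V(\cdot)$.
- The disc of a contractible contour lifts to the plane. Hence $1\le|\operatorname{int}\gamma|\le|\gamma|^2/16$, and $V(\gamma)\cup\operatorname{int}\gamma$ has diameter at most $|\gamma|$.
- A non-contractible contour has length at least $n$. Hence every large contour is longer than $\ell$.
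- Every contour inside a small contour is small.

Put $\varepsilon=e^{-2J}$. In Steps 1–5 we allow complex $\varepsilon$ and $\theta$. We then write $\eta=|\varepsilon|e^{|\operatorname{Re}\theta|}$ and work in the domain $\mathcal D=\{\eta<\eta_0\}$, where $\eta_0$ is a small absolute constant. The constant $\kappa_0$ is chosen after $\eta_0$.

**Step 1: contour weights.** Let $\mathcal C$ be a family of small contours that contains, with each $\gamma$, the family $\mathcal C_\gamma$ of all contours strictly inside $\gamma$. For $\sigma=\pm1$ define

$$Z_\sigma(\mathcal C)=\sum\ \prod_\gamma\varepsilon^{|\gamma|}e^{-2\sigma_\gamma\theta\,\omega(\operatorname{int}\gamma)}.$$

The sum runs over collections of pairwise disjoint contours in $\mathcal C$. The sign $\sigma_\gamma$ equals $\sigma$ for outermost contours and alternates with each level of nesting. The product is the factor by which $w$ changes when the collection is inserted into a region of constant spin $\sigma$. Put

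$$\zeta_\sigma(\gamma)=\varepsilon^{|\gamma|}e^{-2\sigma\theta\,\omega(\operatorname{int}\gamma)}\,\frac{Z_{-\sigma}(\mathcal C_\gamma)}{Z_\sigma(\mathcal C_\gamma)}.\tag{16}$$

Suppose that no denominator vanishes. Grouping collections by their outermost contours gives each of these the factor $\zeta_\sigma(\gamma)Z_\sigma(\mathcal C_\gamma)$. Iterating yields

$$Z_\sigma(\mathcal C)=\sum\ \prod_\gamma\zeta_\sigma(\gamma),\tag{17}$$

again summed over pairwise disjoint collections.

Define $\hat\zeta_\sigma(\gamma)=\zeta_\sigma(\gamma)$ if (16) is defined and has modulus at most $(e\eta)^{|\gamma|}$. Otherwise put $\hat\zeta_\sigma(\gamma)=0$. Step 4 shows that the second case never occurs.

**Step 2: cluster expansion.** A *cluster* $\Gamma$ is a set of small contours with connected union. Write $|\Gamma|=\sum_{\gamma\in\Gamma}|\gamma|$ and $V(\Gamma)=\bigcup_{\gamma\in\Gamma}V(\gamma)$. We use the following theorem of Kotecký and Preiss (1986).

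*Suppose that $a,b\ge0$ and that $\sum_{\gamma'\text{ meets }\gamma}|\hat\zeta(\gamma')|e^{a(\gamma')+b(\gamma')}\le a(\gamma)$ for every $\gamma$. Then, for every family $\mathcal C$, the sum (17) with weights $\hat\zeta$ equals $\exp\sum_{\Gamma\subseteq\mathcal C}\varphi(\Gamma)$. Here $\varphi(\Gamma)$ is an analytic function of the weights in $\Gamma$, determined by which of its contours meet. Moreover,*

$$\sum_{\Gamma\text{ meets }\gamma}|\varphi(\Gamma)|\,e^{\sum_{\gamma'\in\Gamma}b(\gamma')}\le a(\gamma).$$

By the counting facts above, the hypothesis holds with $a(\gamma)=|\gamma|$ and $e^{b(\gamma)}=(C_1\eta)^{-|\gamma|}$, for an absolute constant $C_1$. Taking for $\gamma$ the contour around the single node $i$ gives

$$\sum_{\Gamma:\ i\in V(\Gamma),\ |\Gamma|\ge m}|\varphi_\sigma(\Gamma)|\le4(C_1\eta)^m .\tag{18}$$

Define

$$\psi_\sigma(i)=\sum_{\Gamma:\ i\in V(\Gamma),\ |\Gamma|\le\ell}\frac{\varphi_\sigma(\Gamma)}{|V(\Gamma)|},\qquad d(i)=\frac{\psi_+(i)-\psi_-(i)}2 .$$

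We apply the expansion to two kinds of pairs $(S,\mathcal C)$:

- $S=\operatorname{int}\gamma$ and $\mathcal C=\mathcal C_\gamma$, for a small contour $\gamma$;
- $S=\{i:y_i=\sigma\}$ and $\mathcal C=\mathcal C_\sigma(y)$, for a coarse $y$. Here $\mathcal C_\sigma(y)$ consists of the small contours that visit only triangles on which $y\equiv\sigma$.

In both cases, consider a cluster for which $V(\Gamma)$ contains no endpoint of an edge in $\partial S$. Either $\Gamma\subseteq\mathcal C$ and $V(\Gamma)\subseteq S$, or $\Gamma\cap\mathcal C=\emptyset$ and $V(\Gamma)\cap S=\emptyset$. The remaining clusters, and those longer than $\ell$, are controlled by (18). So if $\hat\zeta_\sigma=\zeta_\sigma$ on $\mathcal C$, then

$$\Big|\ln Z_\sigma(\mathcal C)-\sum_{i\in S}\psi_\sigma(i)\Big|\le C\eta^4|\partial S|+4(C_1\eta)^\ell|S| .\tag{19}$$

**Step 3: the imbalance sits on the faults.** We claim that there is a number $\Delta$, depending only on $(\varepsilon,\theta,\ell)$, such that $|\Delta|\le C\eta^4$ and

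$$\Big|\sum_i\big(d(i)+\Delta\chi_i\big)y_i\Big|\le C\eta^4|\partial y|\qquad\text{for all }y\in\{\pm1\}^N.\tag{20}$$

Fix $4\le m\le\ell$, and let $D$ be the part of $d$ that comes from clusters of length $m$. Then $|D|\le\lambda:=4(C_1\eta)^m$. The value $D(i)$ is a function of the signs within distance $m$ of $i$. This function does not depend on $i$ or $n$. It is odd under $\omega\mapsto-\omega$, because that map exchanges $\hat\zeta_+$ and $\hat\zeta_-$.

The function $D(k,j)$ has period two in $j$. Let $\bar D(k)$ be its mean on diagonal $k$. The nodes $(k,j)$ and $(k,j+1)$ have the common neighbor $(k+1,j+1)$, so

$$\Big|\sum_{k,j}\big(D(k,j)-\bar D(k)\big)y(k,j)\Big|\le\lambda\sum_k\sum_{j\text{ even}}|y(k,j)-y(k,j+1)|\le2\lambda|\partial y| .$$

By oddness and the window property,

$$\bar D(k)=G(k)+\sum_{\text{faults }k'}\chi(k')\,R(k-k').$$

Here $G(k+2)=-G(k)$ and $|G|\le\lambda$. The function $R$ is supported on $[-m,m]$ and satisfies $|R|\le2\lambda$. Neither depends on $n$ or on the positions of the faults.

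Put $\Delta^{(m)}=-\sum_tR(t)$. Then $\bar D+\Delta^{(m)}\chi$ sums to zero over all diagonals. Its sum over any interval of diagonals has modulus at most $Cm\lambda$, because an interval cuts at most two of the translated supports of $R$.

The diagonal sums $y_k^\Sigma=\sum_jy(k,j)$ satisfy $\sum_k|y^\Sigma_{k+1}-y^\Sigma_k|\le2|\partial y|$. Summation by parts therefore gives

$$\Big|\sum_k\big(\bar D(k)+\Delta^{(m)}\chi(k)\big)y^\Sigma_k\Big|\le Cm\lambda|\partial y| .$$

Summing over $m$ proves (20) with $\Delta=\sum_m\Delta^{(m)}$.

**Step 4: no weight is truncated.** We use induction on the inclusion of discs. Let $\gamma$ be small, let $S=\operatorname{int}\gamma$, and assume that $\hat\zeta_\pm=\zeta_\pm$ on $\mathcal C_\gamma$. Then $Z_\pm(\mathcal C_\gamma)\ne0$ and (19) applies.

From $|S|\le\min(\ell^2,|\gamma|^2/16)$ we get $|S|\le\ell|\gamma|/4$. On a line $j=\text{const}$, a maximal run of $t$ nodes of $S$ contains at most $1+t/\ell$ fault nodes, and it ends at an edge of $\partial S$. So $S$ contains at most $|\gamma|+|S|/\ell\le2|\gamma|$ fault nodes.

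Apply (20) to $y\equiv1$ and to the $y$ that is positive exactly on $S$. Adding the two gives $|\sum_{i\in S}d(i)|\le C\eta^4|\gamma|$. By (19),

$$|\ln Z_+(\mathcal C_\gamma)-\ln Z_-(\mathcal C_\gamma)|\le C\eta^4|\gamma|+8\ell^2(C_1\eta)^\ell\le|\gamma|$$

if $\eta_0$ is small enough, uniformly in $\ell$. By (6), the factor in front of the ratio in (16) has modulus at most $\eta^{|\gamma|}$. So $|\zeta_\pm(\gamma)|\le(e\eta)^{|\gamma|}$, which completes the induction.

**Step 5: the sign of $\Delta$.** Since $\Delta$ is the same for all $\ell$-sparse patterns, we compute it in Example 1 with $n=8\ell$. There (20) with $y\equiv1$ gives

$$\sum_id(i)=-2n\Delta .\tag{21}$$

By Step 4, $\Delta$ is analytic on $\mathcal D$. It is odd in $\theta$, because $\theta\mapsto-\theta$ exchanges $\zeta_+$ and $\zeta_-$.

Its $\theta$-derivative vanishes at $\theta=0$. To see this, regard $\sum_id(i)$ as a function of the individual fields near zero, using the weights (16). At zero field all its partial derivatives are equal, by translation invariance. So its derivative in the direction $\omega$ is a multiple of $\sum_i\omega_i=0$. Thus $\Delta$ vanishes to third order in $\theta$.

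Next fix $\theta$ and $\ell$, and let $\varepsilon\to0$. Let $Z_\pm$ denote the sums of Step 1 over all small contours. By (18) and (21), and since $\ell\ge9$,

$$\ln Z_+-\ln Z_-=-4n\Delta+O(\varepsilon^9).$$

On the other hand, $Z_\pm=1+O(\varepsilon^4)$ and

$$Z_+-Z_-=-2\sum_S\varepsilon^{|\partial S|}\sinh\big(2\theta\,\omega(S)\big)+O(\varepsilon^9).$$

Here $S$ runs over the flipped sets with boundary at most $8$. These are the single nodes, the edges, the pairs of non-adjacent nodes, the three-node paths and the plaquettes. In a balanced pattern, the number of sets of each of the first four types with given signs is unchanged when all signs are reversed. So only plaquettes contribute.

The plaquette with nodes $(k-1,j)$, $(k,j)$, $(k,j+1)$, $(k+1,j+1)$ has sign sum $0$ if $k$ is even. If $k$ is odd, its sign sum is

$$2(-1)^{(k-1)/2}+(-1)^j(s_{k-1}-s_{k+1}).$$

An odd diagonal that is not a fault thus contributes $(-1)^{(k-1)/2}\,n\sinh4\theta$ to $\sum_S\sinh(2\theta\,\omega(S))$. A fault contributes $(-1)^{(k-1)/2}\,\frac n2\sinh8\theta$. With two positive faults the total is $2n\sinh(4\theta)(\cosh4\theta-1)$. Comparing the two expansions shows that

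$$E(\varepsilon,\theta):=\Delta-\varepsilon^8\sinh(4\theta)(\cosh4\theta-1)$$

vanishes to ninth order in $\varepsilon$. The function $E$ also vanishes to third order in $\theta$, and it is bounded on $\mathcal D$ by an absolute constant.

We return to real parameters in $\mathcal R$.

- If $\theta\ge1$, the Schwarz lemma on the disc $|\varepsilon|<\eta_0e^{-\theta}$ gives $|E|\le C\eta^9$. The main term is at least $\eta^8/C$.
- If $0<\theta<1$, the Schwarz lemma in both variables on $\{|\varepsilon|<\eta_0/e,\ |\theta|<1\}$ gives $|E|\le C\varepsilon^9\theta^3$. The main term is at least $32\varepsilon^8\theta^3$.

In both cases the relative error is at most $C\eta$, uniformly in $\ell$. This proves (10).

**Step 6: the law of $Y$.** The configurations with $Y=y$ have total weight

$$w(y)\,Z_+(\mathcal C_+(y))\,Z_-(\mathcal C_-(y)).$$

Apply (19) to both factors, write $\psi_{y_i}(i)=\frac12(\psi_+(i)+\psi_-(i))+d(i)y_i$, and use (20). This gives (11).

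Given $Y=y$, the outermost small contours have the same law as the outermost contours of the two independent ensembles (17), whose weights are now positive. So the probability that given distinct contours are all outermost is at most the product of their weights, and hence at most $\prod_\gamma(e\eta)^{|\gamma|}$.

A node with $X_i\ne Y_i$ lies inside an outermost small contour. Moreover $\sum_{\gamma:\,i\in\operatorname{int}\gamma}(e\eta)^{|\gamma|}\le C\eta^4$. This proves the first bound in (12). For the second, expanding the product over outermost contours bounds the expectation by

$$\prod_{\gamma\text{ small}}\Big(1+\big(e^{t|\operatorname{int}\gamma|}-1\big)(e\eta)^{|\gamma|}\Big)\le\exp\Big(2t\sum_\gamma|\operatorname{int}\gamma|\,(e\eta)^{|\gamma|}\Big)\le e^{Ct\eta^4N},$$

where we used $t|\operatorname{int}\gamma|\le1$. ∎

### A.5 PROOF OF COROLLARY 4.1

A coarse configuration is determined up to sign by its contours, and all of them are longer than $\ell$. Since $\sum_{\gamma\text{ large}}\eta^{|\gamma|/2}\le Ne^{-\ell}$, we have

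$$\sum_{y\text{ coarse, non-constant}}e^{-\kappa|\partial y|/2}\le2\big(\exp(Ne^{-\ell})-1\big).\tag{22}$$

Let $y^0$ be positive exactly on the diagonals $2,\dots,L$. It has two contours, both non-contractible, so it is coarse. Also $|\partial y^0|=4n$, and $y_i^0=-\chi_i$ on every fault.

Let $\nu(y)$ be the number of nodes on positive faults with $y_i=+1$. By (7) and (11),

$$P(Y=y)\le\frac{P(Y=y)}{P(Y=y^0)}\le\exp\big(-(\kappa-1)|\partial y|-2\Delta\nu(y)+20Jn+2Ne^{-\ell}\big).$$

Cut the lines $j=\text{const}$ into paths of $L$ nodes, each starting on a positive fault. If such a path contains a positive spin, then it starts with one or contains an edge of $\partial y$. So $N_+(y)\le L(\nu(y)+|\partial y|)$, and hence $tN_+(y)\le\Delta\nu(y)+|\partial y|$.

Multiply the bound on $P(Y=y)$ by $e^{tN_+(y)}$ and sum over $y$. Using $\kappa-2\ge\kappa/2$ and (22), the sum is at most $2\exp(20Jn+3Ne^{-\ell})$. This gives (13). ∎

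### A.6 PROOF OF THEOREM 5

Example 1 is $\ell$-sparse with $\ell=n/8$, and $Ne^{-\ell}\to0$. Here $\chi\ge0$. Comparing with $y\equiv-1$ in (11) therefore gives

$$P(Y\equiv+1)\le e^{-4n\Delta_0+o(1)},\qquad P(Y=y)\le e^{-(\kappa-1)|\partial y|+o(1)} .$$

By (22), $P(Y\equiv-1)\to1$. By (12), $p_i\le C\eta^4$ for all $i$ once $n$ is large. Lemma 1 and Thm. 2 now give the first claim.

Changing one field multiplies every weight by $e^{\pm2\theta}$, and so multiplies every probability by at most $e^{4\theta}$. Since $e^{4\theta}\eta^4=e^{-8(J-\theta)}$, the second claim follows from Lemma 3. ∎

### A.7 PROOF OF THEOREM 6 AND ITS COROLLARIES

We construct $T_{01}$ and $T_{00}$. Their negatives serve as $T_{10}$ and $T_{11}$.

Choose $\ell\ge9$ so large that $t=\ell^{-2}$ satisfies $t\le\Delta_0/(4\ell)$ and $3e^{-\ell}\le t\eta^4$. Then choose a multiple $M_0$ of $8\ell$ with $4\theta/M_0^2\le t\eta^4$.

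On the torus of side $M_0$, take a pattern (8) whose faults are the diagonals $k\equiv1\pmod{4\ell}$. Change one negative sign if $b=1$, and one positive sign if $b=0$. Let $\rho$ be the smaller of the two constants from Lemma 3. Choose a multiple $M$ of $M_0$ with

$$33J/M\le\min(t,\rho)\,\eta^4 .$$

The tile $T_{0b}$ is the periodic extension of the changed pattern to an $M\times M$ square.

*Exact marginals.* Let $P^\circ$ be the model on the $M\times M$ torus with the same faults but without the changed signs. By (12) and (13),

$$\ln\mathbb E^\circ e^{tN_+(X)}\le21JM+Ct\eta^4M^2 .$$

Now take a model that carries $T_{0b}$ on $B$, and condition on all spins outside $B$. The conditional model differs from $P^\circ$ in at most $6M$ edges and in $M^2/M_0^2$ fields. Its density with respect to $P^\circ$ is therefore at most $\exp(12JM+4\theta M^2/M_0^2)$. Jensen's inequality gives

$$t\sum_{i\in B}p_i\le\ln\mathbb E\,e^{tN_+(X_B)}\le33JM+Ct\eta^4M^2\le Ct\eta^4M^2 .$$

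*Bethe marginals.* Let $F_M$ be the Bethe free energy of $T_{0b}$ on the $M\times M$ torus. Fix $q^*$ outside $B$ and regard $\mathcal F_B$ as a function of the values on $B$. Up to a constant, it differs from $F_M$ by at most $6M$ edge terms, each of which varies by at most $2J$.

Since $q_B^*$ minimizes this function, $F_M(q_B^*)\le\min F_M+12JM$. By (9), at most $12JM/\rho\le\eta^4M^2$ nodes of $B$ have $|q_i^*-b|\ge2(e\eta)^4$. This proves the theorem. ∎

*Corollary 6.1.* The first bound follows from $(q_i^*-p_i)^2\ge1-2p_i-2(1-q_i^*)$. The second follows from $(q_i^--p_i)^2\le q_i^-+p_i$ and Lemma 1. The third is (9) applied to $q^-$, for which all $N$ nodes are counted. ∎

*Corollary 6.2.* The grid contains $\lfloor n/M\rfloor^2$ disjoint blocks, each of which carries $T_{01}$ independently with probability $2^{-M^2}$. By Thm. 6 and Markov's inequality, at least half of the nodes in such a block have $p_i+(1-q_i^*)\le C\eta^4$. The law of large numbers finishes the proof. ∎

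### A.8 PROOF OF THEOREM 7

Choose an integer $K\ge2$ with $22J/(K\Delta_0)\le\eta^4$. Put $L=4(K+1)r$ and $n=KL$, so that $A=4K(K+1)$. Let $\omega$ have

- $K$ positive faults, on the diagonals $k\equiv1\pmod L$;
- $K$ negative faults, on the diagonals $3+4rs$ for $s=1,\dots,K$.

The positive faults are spread around the torus, while all negative faults lie between two consecutive positive ones. For $r\ge9$ the pattern is $r$-sparse.

*(1.)* For each offset $t\in[-r,r]$, exactly $2K$ diagonals lie at offset $t$ from a fault. Of these, $K$ have residue $1+t$ and $K$ have residue $3+t$ modulo $4$. Every residue occurs $n/4$ times in total. So residues $k$ and $k+2$ also occur equally often among the diagonals with no fault within distance $r$.

By the window property, $\omega$ and $-\omega$ have the same multiset of sign patterns in balls of radius $r$. By Thm. 2, the signs in a ball determine the messages and pseudomarginals of $q^\pm$ in that ball, in the same way for both models. So the $r$-profiles agree.

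Reversing all spins and all messages maps one model to the other. It preserves $\mathcal Z$ and the Bethe partition function of every fixed point.

*(2.)* Apply Cor. 4.1 with $\ell=r$ and $t=\Delta_0/L$. For large $r$, Jensen's inequality gives

$$\mathbb E\,N_+(Y)\le\frac L{\Delta_0}\big(21Jn+3Ne^{-r}\big)\le\frac{22JN}{K\Delta_0}\le\eta^4N .$$

By (12), $\sum_ip_i\le C\eta^4N$. Lemma 1 then gives both bounds on $E_P$ for $\omega$, and spin reversal gives those for $-\omega$.

A rule receives the same input for both models, so it outputs $q^+$ with the same probability in both. Its two expected errors therefore sum to at least $2-C\eta^4$. If the rule is deterministic, one of the two errors alone is at least $2-C\eta^4$. ∎
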